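# SIMPLICITY BY LOT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can everything that can be learned be learned by adopting the simplest theory that fits the data? In deterministic environments we show that it can, provided the simplicity order is drawn at random. If some inference rule makes at most $d$ errors in a class of worlds, then an agent with a suitably drawn order makes $O\big((\log N)^d/(\log\log N)^{d-1}\big)$ errors in $N$ periods, however many theories there are. This rate is the best possible for every $d$. The lottery cannot be replaced by a prior. In a problem that analogy solves with one error, every fixed simplicity order can be made wrong in all $N$ periods, and every prior over theories can be made to give the true outcome probability at most $1/2+\varepsilon$ in all $N$ periods.

## 1 Introduction

Gilboa and Samuelson [8] explain the preference for simplicity by its usefulness. An agent who ranks theories in advance, and adopts the first one that fits her data, eventually discards the false theories that precede the truth. They observe that a Bayesian prior can do the same job, and they leave open how much is lost by confining attention to rules of this kind.

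If other ways of reasoning succeed where every simplicity order fails, then simplicity is only one heuristic among many. If they never do, it is a general method of induction. We show that which of these is the case depends on whether the order is fixed or drawn by lot.

### 1.1 Analogy Can Defeat Every Prior

**Example 1:** Ann, Ben and Sara predict whether borrowers will repay. Each borrower has some attributes from a long list. It is known that, among the borrowers who come to this bank, two behave alike exactly when they have an attribute in common. No one attribute need be shared by all who repay.

Ann reasons by analogy. She remembers the first borrower, and predicts the same behavior for later borrowers who share an attribute with him and the opposite for the rest. She errs at most once.

Ben and Sara reason about theories, each of which says how every conceivable borrower would behave. Ben has a prior over theories and updates it. Sara ranks the theories by simplicity and uses the simplest one not yet refuted. The prior and the ranking may be designed with the regularity in mind. Can either agent match Ann? ■

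Neither can. Fix any horizon and let the list of attributes be long enough. Then there is a sequence of borrowers, obeying the regularity, on which Sara is always wrong. There is another on which Ben never gives the actual outcome more than a 51 percent chance. Yet if Sara's ranking is drawn from the right lottery, her expected number of errors on every sequence is logarithmic in the horizon.

Learning by enumeration goes back to Gold [9]. Maass [13] showed that choosing at random among unrefuted theories makes the number of errors logarithmic in the number of theories. Such bounds say nothing when theories are as plentiful as in Example 1. Littlestone [12] characterized the problems that *some* rule learns with few errors. Alon, Hanneke, Holzman and Moran [2] extended this to partial concepts, which restrict the circumstances that can arise as well as their outcomes. They showed that choosing an arbitrary best fit from a set of theories can then fail, whatever the set, and they asked for general principles to take its place. Cheung, Hatami, Hatami and Hosseini [5] showed that a learnable class of partial concepts need not extend to any learnable class of complete theories. A recent preprint [18] uses random graphs to separate online learning from private learning, and our examples are in a similar spirit.

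### 1.2 Results

Section 3 proves the negative claims about Ben and Sara.

Section 4 shows that a lottery over simplicity orders can imitate any inference rule, and finds the exact cost of the imitation. For problems that can be learned with $d$ errors, the worst-case expected number of errors under the best lottery is, up to factors depending only on $d$,

$$\frac{(\log N)^d}{(\log\log N)^{d-1}}.$$

The agent's average payoff thus tends to one, uniformly over all such problems. In the classical case, in which every circumstance can arise in every world, the cost falls to $O(d\log^2 N)$.

### 1.3 Implications

Gilboa and Samuelson argue that induction needs a prejudice. Our results add that no prejudice common to all agents, whether a ranking or a prior, need be adequate. A population whose members rank theories differently can learn whatever can be learned, even though every member can be misled. This gives a precise form to Kuhn's [11] suggestion that differences in how scientists judge theories are useful to science.

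## 2 The Model

### 2.1 The Environment

**Observations.** There is a finite set $X$ of *circumstances*. In each period $n=1,\dots,N$ the agent sees $x_n\in X$, makes a prediction, and then sees the outcome $y_n\in\{0,1\}$. A *history* is a finite sequence of pairs $(x,y)$. We assume $N\ge4$ and write $\log$ for the base-2 logarithm.

**Fate.** A *world* is a partial function $\omega$ from $X$ to $\{0,1\}$. Its domain consists of the circumstances that can arise in it. Fate chooses a world from a class $\mathcal W$ and a sequence $x_1,\dots,x_N$ in its domain, and sets $y_n=\omega(x_n)$. The *data* at any point are the partial function $S$ recording the outcomes observed so far.

**The Agent.** An *inference rule* assigns a prediction $\varphi(\sigma,x)\in\{0,1\}$ to each history $\sigma$ and circumstance $x$. The class $\mathcal W$ is *$d$-learnable* if some rule makes at most $d$ errors on every sequence, of any length, from every world in $\mathcal W$.

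The least such $d$ is the Littlestone dimension of $\mathcal W$ [12, 2]. Randomized rules offer no escape from it: against any of them, Fate can force $d/2$ expected errors in the first $d$ periods.

**Evolution.** Evolution knows $\mathcal W$ and $N$ and chooses the agent's way of reasoning, possibly by a lottery. Fate knows the lottery but not its outcome, and does not react to the agent's predictions.

**Payoffs.** The agent earns 1 for each correct prediction. We evaluate Evolution's choice by the largest expected number of errors that Fate can induce.

### 2.2 Choosing Theories

A *theory* is a function $t:X\to\{0,1\}$. It *fits* $S$ if it extends $S$. The agent can conceive of all theories.

A *simplicity order* is a linear order on theories. A *simplicist* predicts by $t_S$, the first theory in her order that fits $S$. A *Bayesian* has a full-support prior $\lambda$ over theories and conditions it on the data. We write $\lambda(S)$ for the prior probability of the theories that fit $S$.

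We depart from [8] in two ways. First, theories there may depend on the history. Every inference rule is then itself a theory, and our question would be empty. Second, we seek guarantees that hold for a given horizon, for all sequences of circumstances, and for $X$ of any size. With $X$ fixed and an infinite horizon, every simplicist eventually stops erring, if only because she has seen every circumstance that will arise.

## 3 A Common Prejudice

Let $X_m$ be the set of subsets of $\{1,\dots,m\}$. A world on $X_m$ displays *family resemblance* if any two distinct circumstances in its domain have the same outcome exactly when they intersect. Ann's rule shows that the class $\mathcal F_m$ of these worlds is 1-learnable.

**Proposition 1** *For every $N$ and $\varepsilon>0$ there is an $m$ with the following property. For every Bayesian on $X_m$ there is a sequence of $N$ observations from a world in $\mathcal F_m$ along which, in every period, his posterior probability of the actual outcome is at most $1/2+\varepsilon$.*

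The proof uses Ramsey theory to find a region of $X_m$ in which the Bayesian's success depends only on the pattern of his data. Suppose he succeeds after some pattern. Then, after any data with that pattern, he puts substantial weight on theories that agree with the analogy drawn from those data. But a given theory agrees with very few such analogies, while it fits many other data sets by accident. The theories that fit by accident must therefore outweigh the useful ones.

Now give the theory of rank $r$ in a simplicity order a prior proportional to $4^{-r}$. The simplest theory that fits then always has posterior at least $3/4$. Taking $\varepsilon=1/5$ gives:

**Corollary 1** *For every $N$ there is an $m$ such that every simplicity order on $X_m$ errs in all $N$ periods of some sequence from a world in $\mathcal F_m$.*

Proposition 1 also covers the inertial agent of [8, Section 3.2.3], who keeps her theory until it is refuted and then draws another from $\lambda$ conditioned on the data. By induction, the theory she holds is distributed according to the posterior. Her expected payoff can thus be held to $1/2+\varepsilon$ in every period. Randomness alone is not enough.

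## 4 A Random Prejudice

### 4.1 Simplicity Can Imitate Any Rule

**Proposition 2** *For every $d\ge1$ there is a constant $C_d$ such that, for every $X$, every $d$-learnable class and every $N$, some lottery over simplicity orders guarantees at most*

$$C_d\,\frac{(\log N)^d}{(\log\log N)^{d-1}}$$

*expected errors. Another lottery, which does not depend on $N$, guarantees $C_d(\log N)^d$.*

The simplicist cannot consult the sequence in which her data arrived. She also cannot react to an observation that her current theory predicts. The lottery must therefore arrange for her to be wrong about a few informative cases.

It does so by giving each circumstance a random prominence. A theory is complex if it contradicts the rule being imitated at prominent circumstances. The simplest theory that fits then identifies the most prominent errors the rule would make on the data. These are fed to the rule, and the construction is repeated $d$ times.

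Summarizing data by the errors of an online rule is familiar from sample compression [7, 4], and geometrically distributed priorities from probabilistic counting [6]. The task here is to obtain the summary from one ranking of theories and to keep it from changing often.

### 4.2 The Price of Forgetting

Let $M_d(N)$ be the supremum, over all finite $X$ and all $d$-learnable classes, of the least number of expected errors that a lottery over simplicity orders can guarantee in $N$ periods.

**Proposition 3** *For every $d\ge1$ there is $c_d>0$ such that, for all large $N$,*

$$c_d\,\frac{(\log N)^d}{(\log\log N)^{d-1}}\;\le\; M_d(N)\;\le\; C_d\,\frac{(\log N)^d}{(\log\log N)^{d-1}}.$$

Two forces produce the lower bound. A simplicist who needs an example from a new group of cases must revise her theory, with probability bounded away from zero, whenever the group doubles. This costs about $\log N$ errors. In addition, Fate can make her forget a lesson by burying it under a polylogarithmically larger number of routine cases. There is time to do this about $\log N/\log\log N$ times, and the device can be nested $d-1$ deep.

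### 4.3 Complete Worlds

Call a world *complete* if its domain is all of $X$.

**Proposition 4** *There is an absolute constant $C$ such that, for every $d\ge 1$, every $d$-learnable class of complete worlds and every $N$, some lottery over simplicity orders guarantees at most $Cd\log^2N$ expected errors.*

In this case the simplicist is within a factor $O(\log^2N)$ of the best inference rule, whatever the value of $d$. The proof combines a convexity argument in the tradition of Pisier [15] and Srebro, Sridharan and Tewari [19] with exponential perturbations like those of Kalai and Vempala [10].

## 5 Discussion

### 5.1 Bayesianism

Proposition 1 concerns beliefs. If the Bayesian may abstain for a sure payoff above $1/2+\varepsilon$, then in each period he either abstains or bets wrongly. The proposition does not say that he leans the wrong way when forced to bet at even odds. Indeed, consider a prior proportional to $1+\gamma\sum(-1)^{t(x)+t(x')}$, where the sum is over intersecting pairs and $\gamma>0$ is tiny. It leans the right way once both outcomes have been seen, though its posteriors on new cases stay close to $1/2$. We do not know whether such tilting works for every learnable class.

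It also matters that the prior is over theories, so that circumstances are not themselves treated as evidence. A Bayesian who models the arrival of circumstances can reason as Ann does. There is thus no conflict with Ryabko's [17] theorem that mixtures suffice for predicting entire processes. Robins and Ritov [16] found a different failure of likelihood methods that ignore how the data were selected.

### 5.2 Scope

Our orders are tailored to the class $\mathcal W$. As in [8], "simplicity" is an interpretation of an a priori ranking, and we make no claim about description length or ease of computation. The number of attributes in Proposition 1 comes from Ramsey theory and is enormous. The proposition rules out a general guarantee, but it need not describe small problems. We have not treated noisy outcomes.

## 6 Appendix: Proofs

Notation introduced within a proof is local to it.

### Proof of Proposition 1

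Assume $\varepsilon<1/2$. Any finite graph can be represented in some $X_m$: take its vertices and edges as attributes, and describe each vertex by itself and its incident edges. It therefore suffices to find a suitable graph $G$ and to consider priors over labelings of its vertices.

Call a partial labeling a *sample* if distinct labeled vertices are adjacent exactly when their labels agree. Samples are worlds in $\mathcal F_m$.

*Step 1: An auxiliary graph.* Let $k=\lceil 2N/\varepsilon\rceil$. Let $V=\mathbb F_2^{2r}$ carry a nondegenerate bilinear form with $\langle v,v\rangle=0$ for all $v$. The graph $B$ has vertex set $\{1,\dots,k\}\times V$. Distinct vertices $(i,v)$ and $(i',v')$ are adjacent when $\langle v,v'\rangle=0$. Call $i$ the *layer*, and order the vertices so that lower layers come first. We take $r$ large, depending only on $N$ and $\varepsilon$, and $o(1)$ refers to $r\to\infty$.

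By Parseval's identity and the Cauchy–Schwarz inequality, every $\alpha:V\to[-1,1]$ satisfies

$$\mathbb E_{v'}\Big|\mathbb E_v\,\alpha(v)(-1)^{\langle v,v'\rangle}\Big|\le |V|^{-1/2}.\tag{1}$$

Let $n\le N$, $w\in\{0,1\}^n$ and $U_1,\dots,U_n\subset V$. Consider the linearly independent tuples $(v_1,\dots,v_n)\in\prod_s U_s$ with $\langle v_s,v_{s'}\rangle=w_s+w_{s'}$ for all $s<s'$. Uniformly in the sets $U_s$, they form a fraction

$$2^{-\binom n2}\prod_s\frac{|U_s|}{|V|}+o(1)\tag{2}$$

of $V^n$. To see this, write the indicator of each equation as $\frac12\big(1+(-1)^{\langle v_s,v_{s'}\rangle+w_s+w_{s'}}\big)$ and expand. Every term but the main one contains a factor $(-1)^{\langle v_s,v_{s'}\rangle}$, and is bounded by (1) once the other vectors are fixed. Dependent tuples form a fraction $o(1)$.

*Step 2: Making the prior uniform.* The Nešetřil–Rödl theorem [14] states the following. For finite ordered graphs $A$ and $B$ and any number of colors, there is a finite ordered graph $G$ such that every coloring of the induced ordered copies of $A$ in $G$ is constant on those inside some induced ordered copy of $B$. Apply it successively to all $A$ with at most $N$ vertices. We obtain a $G$ such that, for every coloring of its sets of at most $N$ vertices with a given number of colors, there is a copy of $B$ in which a set's color depends only on the ordered graph it induces.

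Call a vertex of a labeled set *surprising* if the posterior probability of its label, given the other labels, is at most $1/2+\varepsilon$. Color each set by the table that records, for each of its labelings, which positions are surprising. The number of colors depends only on $N$. Pass to the resulting copy of $B$.

The *word* of a sample lists its labels in vertex order. The word determines the induced ordered graph, and hence it determines which positions are surprising. By (2), every word of length at most $N$ occurs in $B$.

We claim that into every word of length $n<N$ one can insert a letter that is surprising in the resulting word. The proposition follows from this claim. Build a word of length $N$ by such insertions, take a sample with that word, and present its vertices in the order of insertion.

*Step 3: Proof of the claim.* For $n=0$, one of the two labels has probability at most $1/2$. Suppose the claim fails for a word $w$ of length $n\ge1$. Let $\mathcal S$ be the set of samples with word $w$ whose vertices lie in distinct layers and have linearly independent vectors $v_1,\dots,v_n$. For $S\in\mathcal S$ and $y\in\{0,1\}$, the set

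$$V_y(S)=\{v:\langle v,v_s\rangle=y+w_s\text{ for all }s\}$$

has density $2^{-n}$ in $V$. If $v\in V_y(S)$, then for every layer $i$ the vertex $(i,v)$ with label $y$ either belongs to $S$ or extends $S$ to a larger sample. In both cases the posterior probability of that label given $S$ exceeds $1/2+\varepsilon$.

For a theory $t$, let $p_{iy}$ be the fraction of $v\in V_y(S)$ with $t(i,v)=y$. Let $a_i=p_{i0}+p_{i1}-1$, and let $a$ be the average of the $a_i$. Say that $t$ *echoes* $S$ if $a\ge\varepsilon$. We need three facts.

(i) *Given any $S\in\mathcal S$, the posterior probability that $t$ echoes $S$ is at least $\varepsilon$.* This holds because $a\le1$ and its posterior mean exceeds $2\varepsilon$.

(ii) *Each theory echoes at most a fraction $\eta=o(1)$ of $\mathcal S$.* Expanding the indicator of $V_y(S)$ as in Step 1 gives

$$a_i=\sum_{I\subset\{1,\dots,n\},\ |I|\text{ odd}}\pm\,\mathbb E_v(-1)^{t(i,v)+\langle v,\sum_{s\in I}v_s\rangle}.$$

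By (1), the absolute value of the right side has mean at most $2^n|V|^{-1/2}$ over $V^n$. By (2), the tuples occurring in $\mathcal S$ form a fraction of $V^n$ bounded away from zero. Markov's inequality gives (ii), uniformly in $t$.

(iii) *A theory that echoes some member of $\mathcal S$ fits at least a fraction $\delta$ of $\mathcal S$, where $\delta\in(0,1)$ depends only on $N$ and $\varepsilon$.* If $a\ge\varepsilon$, then at least $\varepsilon k/2\ge n$ layers have $a_i\ge\varepsilon/2$. In each of them $p_{i0},p_{i1}\ge\varepsilon/2$, so $t$ takes each value on a fraction at least $2^{-n}\varepsilon/2$ of the layer. Choose such layers $i_1<\dots<i_n$ and apply (2) with $U_s=\{v:t(i_s,v)=w_s\}$. Since $|\mathcal S|\le\binom kn|V|^n$, (iii) follows.

Let $\mathcal S'$ consist of the $\lfloor\delta|\mathcal S|/2\rfloor\ge\delta|\mathcal S|/3$ members of $\mathcal S$ with the largest values of $\lambda(S)$. Let $\lambda^*>0$ be the smallest of these values. Let $F$ be the set of theories that echo some member of $\mathcal S'$. Summing (i) over $\mathcal S'$ and using (ii),

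$$\varepsilon\lambda^*\,\delta|\mathcal S|/3\le\lambda(F)\,\eta|\mathcal S|.$$

By (iii), each theory in $F$ fits at least $\delta|\mathcal S|/2$ members of $\mathcal S\setminus\mathcal S'$. Hence

$$\lambda(F)\,\delta|\mathcal S|/2\le\sum_{S\in\mathcal S\setminus\mathcal S'}\lambda(S)\le\lambda^*|\mathcal S|.$$

Together these give $\eta\ge\varepsilon\delta^2/6$, which is false for large $r$. ■

### Proof of Proposition 2

Let $\varphi$ make at most $d$ errors in the class, and fix numbers $\kappa_1,\dots,\kappa_d\ge2$.

*Step 1: The lottery.* Independently for each $x$, draw the following independent variables:

- a *level* $\ell(x)$, uniform on $\{1,\dots,d\}$;
- a fair bit $b(x)$;
- integers $g_1(x),\dots,g_d(x)\ge0$ with $\Pr(g_i(x)\ge j)=\kappa_i^{-j}$.

The *prominence* of $x$ is $g(x)=g_{\ell(x)}(x)$.

For any partial function $S$, define sets of histories $L_0,\dots,L_d$ as follows. The set $L_0$ contains only the empty history. Given $L_{i-1}$, call a circumstance $x$ of level $i$ *eligible* if $\varphi(\sigma,x)\ne b(x)$ for some $\sigma\in L_{i-1}$. Among the eligible $x$ of level $i$ with $S(x)=b(x)$, let $j_i$ be the highest prominence and $A_i$ the set attaining it. If there are none, set $j_i=-1$ and $A_i=\varnothing$. Let $L_i$ consist of all histories obtained by appending $(x,b(x))$ to $\sigma$, where $\sigma\in L_{i-1}$, $x\in A_i$ and $\varphi(\sigma,x)\ne b(x)$.

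Each history in $L_i$ consists of $i$ observations from $S$, and $\varphi$ errs on all of them. Also, $L_i$ is empty exactly when $j_i=-1$.

Let $\sigma^*$ be the first member, in a fixed listing of histories, of the last nonempty $L_i$. Let $e$ be the number of $x$ in the domain of $S$ with $S(x)\ne\varphi(\sigma^*,x)$. These definitions apply in particular to theories. Rank theories lexicographically by

$$(j_1,|A_1|,\,j_2,|A_2|,\,\dots,\,j_d,|A_d|,\,e),$$

smaller being simpler, and break ties by a fixed order.

*Step 2: The simplest theory that fits.* Compute the objects above for the data $S$. Call an unobserved $x$ *live* if it is eligible and $g(x)\ge j_{\ell(x)}$. We claim that, at unobserved $x$,

$$t_S(x)=\begin{cases}1-b(x)&\text{if }x\text{ is live,}\\ \varphi(\sigma^*,x)&\text{otherwise.}\end{cases}\tag{3}$$

Suppose $t$ fits $S$ and has the same $A_1,\dots,A_{i-1}$ as $S$. Then the same circumstances of level $i$ are eligible for both. So the pair $(j_i,|A_i|)$ of $t$ is lexicographically at least that of $S$. Equality holds exactly when $t(x)=1-b(x)$ at every live $x$ of level $i$, and then the sets $A_i$ coincide.

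These conditions involve different circumstances for different $i$, so they can all be met, and $t_S$ meets them. It therefore has the same $\sigma^*$ as $S$. Minimizing $e$ gives the second line of (3).

*Step 3: Monotonicity.* Suppose $S'$ extends $S$ and both have the same $j_1,\dots,j_{i-1}$. By induction on $r<i$, the sets $A_r$ and $L_r$ for $S$ are contained in those for $S'$. Hence $j_i(S)\le j_i(S')$. So $(j_1,\dots,j_i)$ is lexicographically nondecreasing as the data accumulate.

Fix Fate's sequence and let $G_r=\max_n g_r(x_n)$. The vector $(j_1,\dots,j_i)$ can increase at most $\prod_{r\le i}(G_r+2)$ times. The $G_r$ are independent, and

$$\mathbb E\,G_r\le\sum_{j\ge1}\min\{1,N\kappa_r^{-j}\}\le2+\frac{\log N}{\log\kappa_r}.$$

*Step 4: Counting errors.* A repeated circumstance causes no error, so consider only periods in which $x_n$ is new. The draws at $x_n$ are then independent of the objects computed from the earlier data. Call the period a *hit* if $x_n$ is live and $y_n=b(x_n)$. Call it a *miss* if $\varphi(\sigma^*,x_n)\ne y_n$. By (3), every error is a hit or a miss.

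Whether a period is a miss is determined by the earlier draws. In a miss, $\varphi$ errs throughout the history $\sigma^*$ followed by $(x_n,y_n)$. So $\sigma^*$ has length $i-1$ for some $i\le d$, and $j_i=-1$. With probability $1/(2d)$ we have $\ell(x_n)=i$ and $b(x_n)=y_n$, and the period is then a hit. The expected number of misses is thus at most $2d$ times the expected number of hits.

Condition on the earlier draws and on a hit at level $i$. With probability at least $1/\kappa_i$ we have $g(x_n)>j_i$, and then $(j_1,\dots,j_i)$ strictly increases. By Step 3, the expected number of errors is at most

$$(2d+1)\sum_{i=1}^d\kappa_i\prod_{r\le i}\Big(4+\frac{\log N}{\log\kappa_r}\Big).$$

Taking $\kappa_1=\dots=\kappa_{d-1}=\log N$ and $\kappa_d=2$ gives the first bound. Taking every $\kappa_i=2$ gives the second. ■

### Proof of Proposition 3

The upper bound is Proposition 2. For the lower bound, fix $d$ and a large $N$, and let $M=M_d(N)+1$. We may assume $M\le(\log N)^d$.

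*Step 1: The class.* For an integer $Q$, a *code book* $R$ assigns a bit to every tuple of $2$ to $d+1$ indices from $\{1,\dots,Q\}$. A circumstance is a pair $(R,u)$ of a code book and an index.

Define a rule $\varphi$ as follows. At a circumstance seen before, it repeats the outcome. At a new circumstance $(R,u)$, if it has so far erred $k$ times with $1\le k\le d$, at indices $u_1,\dots,u_k$, it predicts $R(u_1,\dots,u_k,u)$. Otherwise it predicts 0.

Let $\mathcal W$ consist of all worlds in which $\varphi$ never makes more than $d$ errors. For each $Q$, fix a lottery that guarantees at most $M$ expected errors in $\mathcal W$ on sequences of length at most $N$. Below, $o(1)$ refers to $Q\to\infty$ with $N$ fixed.

*Step 2: Random worlds.* A *template* is a finite set $V$ of positions together with a set $\mathcal C$ of tuples of $2$ to $d+1$ distinct positions. Its *experiment* draws distinct indices $u_v$ uniformly, draws independent fair bits $y_v$, and draws $R$ uniformly subject to

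$$R(u_{v_1},\dots,u_{v_{k+1}})=y_{v_{k+1}}\qquad\text{for all }(v_1,\dots,v_{k+1})\in\mathcal C.$$

Position $v$ stands for the observation $((R,u_v),y_v)$. The simplicity order is drawn independently. For $A\subset V$, let $t_A$ be the simplest theory that fits the observations in $A$.

**Lemma 1** *Let $A\subset V$. The distribution of $(R,(u_v,y_v)_{v\in A})$ is within $o(1)$ in total variation of its distribution under the template that keeps only $A$ and the tuples contained in $A$.*

*Proof.* Let $c$ be the number of tuples in $\mathcal C$ that are not contained in $A$. The density $\Lambda$ of the first distribution with respect to the second is $2^c$ times the probability that a uniformly random completion of the indices and bits to $V$ satisfies these $c$ constraints.

Under the second distribution $\mathbb E\Lambda=1$. To compute $\mathbb E\Lambda^2$, take two independent completions. With probability $1-o(1)$ their new indices are disjoint. The $2c$ constraints then involve distinct entries of $R$, none of them constrained within $A$, and so they all hold with probability $2^{-2c}$. Hence $\mathbb E\Lambda^2=1+o(1)$, and $\mathbb E|\Lambda-1|=o(1)$. □

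A graph on $V$ defines a template. For $1\le k\le d$, put $(v_1,\dots,v_{k+1})$ in $\mathcal C$ if $\{v_1,\dots,v_k\}$ is a clique and either $k=d$ or $\{v_1,\dots,v_{k+1}\}$ is not a clique. Restricting this template to $A$ gives the template of the induced subgraph.

Every outcome of a graph's experiment is a world in $\mathcal W$. For suppose that the first $d+1$ errors of $\varphi$ on some sequence occur at $v_1,\dots,v_{d+1}$, which must be distinct. Take the largest $k\le d$ for which $\{v_1,\dots,v_k\}$ is a clique. Then $(v_1,\dots,v_{k+1})\in\mathcal C$, so $\varphi$ is correct at $v_{k+1}$, a contradiction.

*Step 3: Two facts about complete $d$-partite graphs.* Let the parts have sizes $\mathbf n=(n_1,\dots,n_d)$. Let $p_k(\mathbf n)$ be the probability that the simplest theory fitting these positions errs at one additional position in part $k$. Fate can present the other parts first and then $2m$ positions of part $k$. If this takes at most $N$ periods, Lemma 1 gives

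$$\sum_{n_k=m}^{2m-1}p_k(\mathbf n)\le M+o(1).\tag{4}$$

Next, let $Z$ be the union of parts $2,\dots,d$, and split part 1 into nonempty sets $D$ and $D'$ of equal size. We claim that

$$q:=\Pr\big(t_{Z\cup D}\ne t_{Z\cup D\cup D'}\big)\ge\tfrac16-o(1).\tag{5}$$

Add a position $z$ to part 1. From the resulting template, delete all tuples that contain both $z$ and a member of $D'$. We apply Lemma 1 to three restrictions of this modified template.

- On $Z\cup D\cup D'$ nothing has changed. By symmetry, $\Pr(t_{Z\cup D}\ne t_{Z\cup D'})\le2q+o(1)$.
- On $Z\cup D\cup\{z\}$, the position $z$ plays the role of a member of $D'$. So $t_{Z\cup D}$ errs at $z$ with probability at most $q+o(1)$.
- On $Z\cup D'\cup\{z\}$ no tuple ends in $z$. This is because a clique in $Z$ has fewer than $d$ members and remains a clique when $z$ is added. In the restricted experiment $y_z$ is thus independent of everything else. So $t_{Z\cup D'}$ errs at $z$ with probability $1/2+o(1)$.

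Hence $1/2\le3q+o(1)$, which proves (5).

*Step 4: Fate's sequence.* Set

$$K=\lceil100dM\rceil,\qquad J_1=\Big\lfloor\frac{\log N}{d}\Big\rfloor,\qquad J=\Big\lfloor\frac{(\log N)/d-2}{\log K}\Big\rfloor.$$

Let $b_1=2^{J_1}$ and $b_k=4K^Jb_{k-1}$, so that $b_d\le N$. We define random sequences of positions, each carrying a graph.

A *1-block* consists of $b_1$ positions with no edges. For $k\ge2$, a *$k$-block* consists of $J$ rounds. Round $j$ begins with a *filler*, whose size is uniform on $\{m,\dots,2m-1\}$ for $m=K^jb_{k-1}$. It ends with a $(k-1)$-block. Every position of this $(k-1)$-block is joined to every position of the $k$-block that precedes the $(k-1)$-block. No other edges are added. All sizes are drawn independently.

The first $j$ rounds contain at most $\sum_{i\le j}(2K^i+1)b_{k-1}\le4K^jb_{k-1}$ positions. So a $k$-block has at most $b_k$ positions, and at most $4m/K$ of them precede a filler with parameter $m$. Fate draws a $d$-block, runs its experiment, and presents the positions in order.

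*Step 5: Forgetting.* Fix one of the $J^{d-1}$ 1-blocks and a number $1\le s\le b_1$. Let $P$ consist of all positions of the $d$-block up to the $s$-th position of this 1-block. Let $L\subset P$ consist of the first $s$ positions of the 1-block and the $d-1$ fillers of the rounds that contain it. Then $L$ induces a complete $d$-partite graph. Its part $k$, for $k\ge2$, is the filler taken from the enclosing $k$-block.

Any $v\in P\setminus L$ lies in an earlier round of the enclosing $k$-block, for some $k\ge2$. It is adjacent to no position in part $k$ and to every other position in $L$. So $L\cup\{v\}$ is complete $d$-partite, with $v$ in part $k$.

By Lemma 1, given all the sizes, $t_L$ errs at $v$ with probability $p_k(\mathbf n)+o(1)$, where $\mathbf n$ lists the sizes of the parts of $L$. There are at most $4m/K$ such $v$, where $m$ is the parameter of part $k$. The size $n_k$ is independent of the other sizes, so (4) gives $\mathbb E\,p_k(\mathbf n)\le M/m+o(1)$. The sequences used in (4) have length at most $b_1+\sum_{k\ge2}b_k/2\le b_d\le N$, as required.

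If $t_L$ is correct on all of $P\setminus L$, then $t_P=t_L$. Summing over $k$,

$$\Pr(t_P\ne t_L)\le\frac{4dM}{K}+o(1)\le\frac1{25}+o(1).\tag{6}$$

Now take $s\in\{1,2,4,\dots,b_1/2\}$, and combine (5) with (6) at $s$ and at $2s$. For large $Q$, the agent's theory changes between positions $s$ and $2s$ of the 1-block with probability at least $\frac16-\frac2{25}-o(1)>\frac1{12}$. A simplicist changes her theory only after an error. There are $J^{d-1}J_1$ such intervals, and they are disjoint. Hence

$$M\ge J^{d-1}J_1/12.$$

Since $M\le(\log N)^d$, we have $\log K=O(\log\log N)$, and the lower bound follows. ■

### Proof of Proposition 4

We use the following bound of Alon, Ben-Eliezer, Dagan, Moran, Naor and Yogev [1]. There is an absolute constant $c$ with this property. If a class $\mathcal W$ of complete worlds has Littlestone dimension at most $d$, if $\xi_1,\dots,\xi_n$ are independent fair signs, and if each $x_s$ is a function of $\xi_1,\dots,\xi_{s-1}$, then

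$$\mathbb E\max_{\omega\in\mathcal W}\sum_{s=1}^n\xi_s\,\omega(x_s)\le c\sqrt{dn}.\tag{7}$$

*Step 1: Depth.* Let $H=2\ln N$, and let $F_0\subset\mathbb R^X$ be the convex hull of the functions $H(2\omega-1)$ for $\omega\in\mathcal W$. Let $F_{j+1}$ be the convex hull of the midpoints of pairs $f,f'\in F_j$ with $\|f-f'\|_\infty\ge1$. These sets are nested, convex and compact.

Write $h_j(v)=\max_{f\in F_j}v\cdot f$. If $F_{j+1}$ is nonempty, then $h_{j+1}(v)$ is attained at the midpoint of some $f,f'\in F_j$ with $f(x)-f'(x)\ge1$ for some $x$. For this $x$,

$$\tfrac12h_j(v+\mathbf 1_x)+\tfrac12h_j(v-\mathbf 1_x)\ge h_{j+1}(v)+\tfrac12.$$

Suppose $F_n$ is nonempty. Start from $v=0$ and apply this inequality $n$ times. This defines each $x_s$ as a function of the earlier signs, with $\mathbb E\,h_0(\sum_s\xi_s\mathbf 1_{x_s})\ge n/2$. By (7), $n/2\le2Hc\sqrt{dn}$. Hence $n\le D:=16c^2H^2d$.

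The *depth* of $f\in F_0$ is the largest $j$ with $f\in F_j$. Order $F_0$ by decreasing depth, and lexicographically within each depth. Every nonempty compact $P\subset F_0$ has a first point. If $P$ is convex and its first point has depth $j$, then any two points of $P\cap F_j$ are at distance less than 1. Otherwise their midpoint would be a deeper point of $P$.

*Step 2: The lottery.* Draw independent thresholds $\theta(x)$ with density $e^{-|z|}/2$. For a partial function $S$, let

$$P(S)=\{f\in F_0:\ f(x)\ge\theta(x)\text{ if }S(x)=1,\ \ f(x)\le\theta(x)\text{ if }S(x)=0\}.$$

Rank theories $t$ by the first points of the sets $P(t)$. Put those with $P(t)=\varnothing$ last, and break ties by a fixed order. The set $P(S)$ is the union of the sets $P(t)$ over the theories that fit $S$. So if $P(S)$ is nonempty, its first point $f_S$ belongs to $P(t_S)$.

*Step 3: Counting errors.* Suppose $P(S)\ne\varnothing$ and a new circumstance $x$ arrives with outcome 1; the other case is symmetric. An error requires $\theta(x)\ge f_S(x)$. The threshold $\theta(x)$ is independent of $f_S$, and for every $a$,

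$$\Pr(\theta(x)\ge a+1)\ge e^{-1}\Pr(\theta(x)\ge a).$$

If $\theta(x)\ge f_S(x)+1$, then by Step 1 the observation removes from $P(S)$ every point as deep as $f_S$. This can happen at most $D+1$ times. So the expected number of errors made while $P(S)\ne\varnothing$ is at most $e(D+1)$.

Finally, $P(S)$ contains $H(2\omega-1)$ for the true world $\omega$ unless $|\theta(x_n)|>H$ for some $n$. This event has probability at most $Ne^{-H}=1/N$, and so it adds at most one expected error. The total is $O(d\log^2N)$. ■
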